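# The $l^1$ penalized likelihood estimator beyond the resolution of the sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the log-likelihood penalized by the $l^1$ norm of the wavelet coefficients of the log-density, when the finest resolution $N$ is much larger than the sample size $n$. In the Haar basis, the estimator becomes a mixture of the raw histogram and of the usual estimator with smoothing parameter $\sqrt N/n$, however small the penalty is. At the usual tuning, its logarithm is consistent if and only if $N=o(n^2)$, and we find its exact rate. Twice differentiable wavelets behave in the opposite way. No polynomial rate survives beyond $N\asymp n/\log n$, and for $N\asymp n^a$ with $4/3<a<2$ the estimator is exactly constant away from the sample.

*Key words:* Density estimation, Penalized Maximum Likelihood, Wavelet Bases, Benign overfitting, Double descent

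## 1 Introduction and Notations

Let $X_1,\dots,X_n$ be independent observations with law $\mathbf P$ and density $f_0$ on $[0,1]$, and let $P_n$ be their empirical measure. Since Good and Gaskins [6], penalties have been used to keep the likelihood from putting its mass on the sample. Loubes [8] uses the $l^1$ norm of the wavelet coefficients of the log-density. His estimator has two tuning parameters: a smoothing parameter $\lambda$ (written $\lambda_n^2$ there) and a finest resolution $N$. With $\lambda$ of order $\sqrt{\log n/n}$ and $N$ at most of order $n/\log n$, he obtains the rate $(\log n/n)^{2s/(2s+1)}$ for the squared $L^2$ error of a log-density with Besov smoothness $s$.

A spike of height one and width $1/N$ costs only about $\lambda/\sqrt N$ under this penalty. So the penalty alone does not exclude spikes, and the bound on $N$ is needed to do so. This raises the following question. *If the resolution is so fine that the estimator does put its mass on the sample, what does it still know about $f_0$?*

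The oracle inequalities for $l^1$ penalized likelihoods, such as those of Dudík, Phillips and Schapire [5] and van de Geer [10], require the penalty to dominate the noise in every empirical coefficient. An isolated observation produces a coefficient of order $\sqrt N/n$. Our question concerns the range $\lambda<\sqrt N/n$, where this requirement fails.

In regression, the risk may decrease a second time beyond the interpolation point [4], and interpolators may be consistent [1]. The decomposition of an interpolator into a regular part and a spiky part, and the term *self-induced regularization*, come from that literature, see [2]. For minimum $l^1$ norm interpolation with $d$ Gaussian features, Wang, Donhauser and Yang [12] obtain the logarithmic rate $1/\log(d/n)$. Barzilai and Shamir [3] show that consistency can fail for other features. For diffusion models, Urfin et al. [9] find that overfitting is harmful. Closest to our first theorem is the observation of Goodman [7] that, in maximum entropy language models, an $l^1$ type penalty discounts the observed counts by a constant.

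We determine where the discounted mass goes. In the Haar basis it forms a consistent estimator of $f_0$, with polynomial rates even for a vanishing penalty. In a smooth basis, for $N\asymp n^a$ with $4/3<a<2$, it stays next to the observations. To our knowledge neither behaviour has been established before. The proofs construct a candidate and check the optimality conditions, as in the witness method of Wainwright [11].

The theorems are stated in Section 2 and the lemmas in Section 3. Section 4 contains the proofs.

Throughout, $\|\cdot\|$ and $\|\cdot\|_1$ are the norms of $L^2[0,1]$ and $L^1[0,1]$, and $L=\log n$. Positive constants $c,C$ may change from line to line. We write $\operatorname{Sgn}x=\{x/|x|\}$ for $x\ne0$, and $\operatorname{Sgn}0=[-1,1]$. "With high probability" means with probability tending to one.

## 2 Main results

We consider two kinds of orthonormal bases $\{1\}\cup\{\psi_{jk}:j\ge0,\ 0\le k<2^j\}$. The first is the Haar basis. A *smooth basis* is the periodization of a wavelet basis whose scaling function and wavelet are compactly supported and $C^2$, the wavelet having three vanishing moments. Daubechies wavelets of high enough order are examples. For a smooth basis, distances are measured on the circle.

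For $N$ a power of two, let $V=\operatorname{span}\{1,\psi_{jk}:2^j\le N\}$. Set $J(\gamma)=\sum|\langle\gamma,\psi_{jk}\rangle|$ and $b(\gamma)=\log\int e^\gamma$. The estimator is

$$\hat\gamma=\arg\max_{\gamma\in V,\ \int\gamma=0}\big(P_n\gamma-b(\gamma)-\lambda J(\gamma)\big),\qquad \hat f=e^{\hat\gamma-b(\hat\gamma)}. \tag{1}$$

This is the criterion of [8], with $\gamma$ centred under Lebesgue measure and without the bound on $\sup|\gamma|$ (see Remark 5). The maximizer exists for every $\lambda>0$, because $\max\gamma-b(\gamma)\le C_N+\log(1+J(\gamma))$. It is unique by strict concavity.

We assume that $\log f_0$ is continuous on $[0,1]$, and write $\gamma_0=\log f_0-\int\log f_0=\sum\beta^0_{jk}\psi_{jk}$. The usual tuning is $\lambda_n=c_0\sqrt{\log n/n}$ with $c_0>0$ fixed. Define

$$\varepsilon=\frac nN,\qquad \Lambda=\frac{\sqrt N}{n},\qquad \theta=\frac\lambda\Lambda,\qquad \mathcal R(\Lambda)=\sum_{j,k}\min\big((\beta^0_{jk})^2,\Lambda^2\big).$$

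Let $f^{\rm hist}$ be the histogram with $2N$ equal bins. Let $\tilde\gamma,\tilde f$ be the estimator (1) computed with smoothing parameter $\Lambda$ and with the classical resolution, namely the largest power of two below $n/\log n$.

**Theorem 1** *Consider the Haar basis. There is a constant $C_0$ such that, if $N\ge C_0n\log n$ and $\limsup\theta<1$, then*

$$\big\|\hat f-(1-\theta)f^{\rm hist}-\theta\tilde f\big\|_1=O_{\mathbf P}(\theta\varepsilon), \tag{2}$$

$$\|\hat\gamma-\gamma_0\|^2=\|\tilde\gamma-\gamma_0\|^2+(1+o_{\mathbf P}(1))\,\varepsilon\log^2\frac1{\varepsilon\theta}. \tag{3}$$

*Moreover, with high probability,*

$$\|\tilde\gamma-\gamma_0\|^2\asymp\|\tilde f-f_0\|^2\asymp\mathcal R(\Lambda). \tag{4}$$

*The constants and the convergences are uniform over densities whose logarithms have a common modulus of continuity.*

So the resolution takes over the role of the smoothing parameter, and a finer resolution smooths more. The parameter $\lambda$ only sets the weight of the mixture.

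No lower bound on $\lambda$ is assumed. When $\theta\to0$, almost all the mass of $\hat f$ lies on the occupied bins. The error in (2) is nevertheless proportional to $\theta$. Hence $\hat f$, conditioned on the empty bins, is at $L^1$ distance $O_{\mathbf P}(\varepsilon+\mathcal R(\Lambda)^{1/2})$ from $f_0$.

**Corollary 2** *Consider the Haar basis.*

*(i) Let $\lambda=\lambda_n$ and $N\ge\max(C_0,2c_0^2)\,n\log n$, and suppose that $f_0$ is not uniform. Then $\|\hat\gamma-\gamma_0\|\to0$ in probability if and only if $N=o(n^2)$.*

*(ii) Let $N\asymp n^a$ with $1<a<2$, and $n^{-C}\le\lambda\le\lambda_n$. For $\gamma_0$ in a ball of $B^s_{p\infty}$ with $1/p<s<1$, the worst-case order in probability of $\|\hat\gamma-\gamma_0\|^2$ is exactly*

$$n^{-(a-1)}\log^2n+n^{-(2-a)\frac{2s}{2s+1}}.$$

There is therefore a second descent. The best exponent is $2s/(4s+1)$, reached at $a=(6s+1)/(4s+1)$. It is smaller than the minimax exponent $2s/(2s+1)$.

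With a smooth basis, the estimator loses $f_0$ altogether.

**Theorem 3** *Consider a smooth basis, and let $f_0$ be Hölder continuous of order $1/4$. Let $N\asymp n^a$ with $4/3<a<2$, and $1/n\le\lambda\le\lambda_n$. With high probability,*

$$\hat\gamma(x)=0\qquad\text{whenever}\qquad\min_i|x-X_i|>C(\log n)^8/N .$$

*At these points, $\hat f$ is a constant smaller than $\exp(-1/(2\theta\log^3n))$. In particular, $\hat\gamma$ is inconsistent unless $f_0$ is uniform.*

The reason for the difference is the following. A Haar spike has logarithmic height, and is balanced by a hole in the adjacent bin. A smooth spike must also reproduce the second moment around its observation, and this digs a well of depth at least of order $1/\theta$. The cheapest way to accommodate the wells is to lower the whole background, to a level where the likelihood no longer shapes it.

The last theorem covers all resolutions beyond the classical one.

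**Theorem 4** *(i) Consider the Haar basis or a smooth basis, with $\lambda=\lambda_n$ and $N\log n/n\to\infty$. For every $\eta>0$, with high probability, $\|\hat\gamma-\gamma_0\|^2\ge n^{1-\eta}/N$.*

*(ii) Consider a smooth basis. There is $\theta_1\in(0,1)$ such that, if $\theta\le\theta_1$ and $\varepsilon\log(1/\theta)\to0$, then with high probability $\|\hat\gamma-\gamma_0\|^2\ge c/(n\lambda^2)$.*

For $\lambda=\lambda_n$, apply (i) when $N\le n\log^2n$ and (ii) otherwise. This shows that, in a smooth basis, the condition $N=O(n/\log n)$ of [8] is necessary for (1) to have any polynomial rate.

**Remark 5** *A constraint $\sup|\gamma|\le K$ destroys the consistency in the Haar basis when $\varepsilon,\theta\to0$. Indeed, on each dyadic interval of length $1/N$ containing exactly one observation, put $\gamma=K$ on the occupied half and $\gamma=-K$ on the other half. Put $\gamma=0$ elsewhere. The criterion at $\gamma$ is $K-o_{\mathbf P}(1)$. Under the constraint, $P_n\gamma\le K$ and $b(\gamma)\ge c\|\gamma\|^2$. So the constrained maximizer tends to $0$ in $L^2$.*

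**Remark 6** *For a smooth basis, $\lambda=\lambda_n$ and $1<a\le4/3$, Theorem 4 gives a squared error of at least $c/\log n$. We do not determine whether the error tends to zero in this range.*

## 3 Technical Lemmas

We change scale by setting $y=Nx$ and $Y_i=NX_i$, and we write $M=1/\theta$. A symbol $\psi$ without indices denotes a wavelet of $V$, normalized in $L^2(dy)$. The $l^1$ norm in this normalization is $J_*=\sqrt N J$.

A wavelet of level $j$ has *size* $S=N2^{-j}\ge1$. It is supported in a closed arc of length at most $CS$, and the arcs of a given size have bounded overlap. We have $|\psi|\le CS^{-1/2}$, and in the smooth case $|\psi'|\le CS^{-3/2}$.

For $v\in V$, consider the signed measure $\tau=M\sum_i\delta_{Y_i}-e^v\,dy$. The optimality conditions of (1) state that $\hat f(x)=(\theta/\varepsilon)e^{v(Nx)}$ if and only if

$$\tau(1)=0,\qquad\tau(\psi)\in\operatorname{Sgn}\langle v,\psi\rangle\quad\text{for all }\psi. \tag{5}$$

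In that case, $\hat\gamma$ is $v$ minus its mean.

Let $\Pi$ be the orthogonal projection onto $V$. Its kernel is bounded, and vanishes for $|y-y'|>S_0$, where $S_0$ is a constant. In the smooth case, the kernel has two bounded derivatives and locally reproduces polynomials of degree two. So for $g\in V$,

$$|g(y)|+|g''(y)|\le C\int_{|y'-y|\le S_0}|g(y')|\,dy', \tag{6}$$

where the term $g''$ is omitted for the Haar basis. Since $\sum_\psi|\psi|\le C$, any signed measure with $|\tau(1)|\le N$ and $|\tau(\psi)|\le1$ for all $\psi$ satisfies

$$|\tau(\Pi\chi)|\le C\int|\chi|\,dy\qquad\text{for every integrable }\chi. \tag{7}$$

### The Haar basis

We work under the assumptions of Theorem 1. Choose $F$ with $1/F\le f_0\le F$, and set $\kappa=1/(120F)$. Choose an integer $l_0\ge0$ such that $f_0$ oscillates by at most $\kappa$ on intervals of length $2^{-l_0}$. Let $l_1$ be the largest integer with $2^{l_1/2}\Lambda\le1/(12F)$, and let $l=\max(l_0,l_1)$. Then $2^{-l/2}\le17F\Lambda$. The $2^l$ dyadic intervals of level $l$ are called *blocks*.

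**Lemma 7** *Let $z$ be constant on blocks, with values in $[1/(2F),2F]$. Let $U(z)$ minimize $\int_0^1(e^u-zu)\,dx+\Lambda J(u)$ over functions $u$ constant on blocks. There is $K=K(F,l_0)$ such that*

$$\|U(z)\|_\infty\le K,\qquad\|U(z)-U(z')\|\le e^K\|z-z'\|.$$

In the variable $y$, blocks have length $\ell_1=N2^{-l}$. Set $\ell_0=2^{-r}\ell_1$, where the integer $r=r(F,K)$ is large enough for the second of the following inequalities:

$$\varepsilon\sqrt{\ell_1}=2^{-l/2}/\Lambda\le17F,\qquad\varepsilon\sqrt{\ell_0}\le\frac1{100Fe^K}. \tag{8}$$

For a dyadic interval $I\subset[0,N]$, let $n_I$ be the number of $Y_i$ in $I$, and let $\mu_I=\mathbf En_I\le F\varepsilon|I|$. We call $I$ *crowded* if

$$1\le|I|\le\ell_0\qquad\text{and}\qquad n_I\ge\max\big(2,\sqrt{|I|}/5\big).$$

Let $Z_I$ be the number of observations in $I$ that belong to some crowded interval.

**Lemma 8** *We have $\mathbf E\sum_{I\text{ crowded}}e^{n_I}\le Cn\varepsilon$, and $\mathbf Ee^{Z_I}\le\exp(C\varepsilon^2|I|)$ for $|I|\ge\ell_0$. If $C_0$ is large enough, then with high probability*

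$$|n_I-\mu_I|\le\kappa\varepsilon|I|\quad\text{and}\quad Z_I\le\kappa\varepsilon|I|\qquad\text{for all dyadic $I$ with }|I|\ge\ell_0. \tag{9}$$

Dyadic intervals of length $1$ are called *cells*, and their halves are called *bins*. For $Q$ dyadic with $|Q|\ge1$, and for $|t|\le K$, let $w=w_{Q,t}$ minimize

$$\varepsilon\int_Qe^{t+w}\,dy-M\sum_{Y_i\in Q}w(Y_i)+J_*(w)$$

over the span of the Haar functions supported in $Q$. The minimizer is unique and continuous in $t$. On $Q$, set

$$\tau_Q=M\sum_{Y_i\in Q}\delta_{Y_i}-\varepsilon e^{t+w}dy,\qquad D_Q(t)=\tau_Q(Q)+\varepsilon e^t|Q|.$$

The quantity $D_Q$ is the mass that the observations in $Q$ give up to the background.

**Lemma 9** *(i) We have $D_Q\ge0$, and $\tau_Q(A)\ge-2-\varepsilon e^t$ for every bin $A\subset Q$.*

*(ii) If $Q$ contains an empty bin, then $\tau_Q(A)\le4$ for every bin $A\subset Q$, and $D_Q\le4n_Q+\varepsilon e^t|Q|$.*

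*(iii) Let $Q$ be a cell with $n_Q=1$. Then $w=d$ on the occupied bin and $w=-d$ on the other, where $\varepsilon e^t\sinh d=M-1$. The measure $\tau_Q$ gives these bins the masses $1-\varepsilon e^{t-d}/2$ and $-\varepsilon e^{t-d}/2$. In particular, $1\le D_Q\le1+\varepsilon e^t$.*

### Smooth bases

**Lemma 10** *There are constants $A_0,M_0$ such that the following holds for $M\ge M_0$ and $N$ large. Suppose that $\tau=M\sum_i\delta_{y_i}-e^vdy$, with $v\in V$, satisfies (7), and that*

$$\sum_{i\ne1}e^{-|y_i-y_1|/A_0}\le1/M. \tag{10}$$

*Then $|v''|\ge cM$ at some point within distance $1$ of $y_1$.*

We now work under the assumptions of Theorem 3, so that $n^{1/6}\le M\le\sqrt N$ for large $n$. Let $Q$ be a set of one, two or three points, and let $t\in[-ML^2,-M/L^3]$. Let $w=w_{Q,t}$ minimize

$$\int e^{t+w}dy-M\sum_{y\in Q}(t+w(y))+J_*(w) \tag{11}$$

over all $w\in V$ with mean zero. Define

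$$\tau_{Q,t}=M\sum_{y\in Q}\delta_y-e^{t+w}dy,\qquad D(Q,t)=\tau_{Q,t}(1),\qquad\sigma_{Q,t}=\tau_{Q,t}+e^tdy.$$

We write $D(y,t)$ when $Q=\{y\}$. Note that $Ne^t$ is smaller than every negative power of $n$.

**Lemma 11** *For large $n$, and with $r_1=CL^8$, the following statements hold.*

*(i) The function $w_{Q,t}$ involves only wavelets of size at most $r_1$. Both $w_{Q,t}$ and $\sigma_{Q,t}$ are supported within distance $r_1$ of $Q$. For $\varphi\in V$,*

$$|\sigma_{Q,t}(\varphi)|\le CL^4\sup\{|\varphi(y)|:\operatorname{dist}(y,Q)\le r_1\}. \tag{12}$$

*(ii) The function $D$ is continuous, and nonincreasing in $t$. The function $y\mapsto D(y,t)$ has period $q$, where $q$ is the power of two in $[L^9,2L^9)$.*

*(iii) For every $y$, we have $D(y,-ML^2)\ge c$ and $D(y,-M/L^3)\le-1$.*

## 4 Appendix

**Proof of Lemma 7:**

The minimizer $u=U(z)$ is characterized by

$$\int(z-e^u)=0,\qquad\langle z-e^u,\psi_{jk}\rangle\in\Lambda\operatorname{Sgn}\langle u,\psi_{jk}\rangle\quad(j<l). \tag{13}$$

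If $l=l_1$, this gives $|z-e^u|\le3\Lambda2^{l/2}\le1/(4F)$, so $u$ is bounded. If $l=l_0$, comparison with the zero function gives $\int(e^u-zu)\le1$. Since $e^u-zu\ge|u|/(2F)-C$, we get $\|u\|_\infty\le C2^{l_0}$.

Finally, let $u'=U(z')$. By (13) and the monotonicity of $\operatorname{Sgn}$,

$$e^{-K}\|u-u'\|^2\le\langle e^u-e^{u'},u-u'\rangle\le\langle z-z',u-u'\rangle .\qquad\square$$

**Proof of Lemma 8:**

For $1\le|Q|\le\ell_0$, let $k(Q)$ be the smallest count that makes $Q$ crowded. By (8), $e^2\mu_Q\le\sqrt{|Q|}/10$. Hence

$$\pi_Q:=\sum_{k\ge k(Q)}\frac{(e\mu_Q)^k}{k!}\le(e\mu_Q)^2e^{2-k(Q)}e^{e^2\mu_Q}\le C\varepsilon^2|Q|^2e^{-\sqrt{|Q|}/10}.$$

Summing over lengths gives $\sum_{Q\subset I}\pi_Q\le C\varepsilon^2|I|$.

For disjoint intervals, $\mathbf P(n_Q=k_Q\text{ for all }Q)\le\prod\mu_Q^{k_Q}/k_Q!$. The case of a single interval gives the first assertion. Next, $Z_I$ is the sum of the counts of the maximal crowded intervals in $I$. Summing over all possible families and counts,

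$$\mathbf Ee^{Z_I}\le\prod_{Q\subset I}(1+\pi_Q)\le\exp(C\varepsilon^2|I|).$$

By additivity, it is enough to prove (9) for $|I|=\ell_0$. For large $n$ we have $\varepsilon\ell_0\ge c\min(n,1/\varepsilon)\ge cC_0L$, with $c$ independent of $C_0$. So there are at most $n$ such intervals. By the inequalities of Bernstein and Markov, and since $\varepsilon\to0$, each one violates (9) with probability at most $3e^{-c\varepsilon\ell_0}$. This is at most $3n^{-2}$ when $C_0$ is large. $\square$

**Proof of Lemma 9:**

Let $I^-$ and $I^+$ be the halves of a dyadic interval $I\subset Q$ with $|I|\ge1$. Optimality means that

$$\tau_Q(I^-)-\tau_Q(I^+)\in\sqrt{|I|}\,\operatorname{Sgn}\Big(\int_{I^-}w-\int_{I^+}w\Big).$$

So there is a half of $I$ on which the averages of $w$ and of $\tau_Q$ are both at most their averages on $I$. Descending from $Q$ in this way, we reach a bin $A$ on which $w\le0$, with

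$$\tau_Q(Q)/|Q|\ge\tau_Q(A)/|A|\ge-\varepsilon e^t.$$

This proves $D_Q\ge0$. The Haar expansion gives, for every bin $A\subset Q$,

$$\Big|\tau_Q(A)-\frac{\tau_Q(Q)}{2|Q|}\Big|\le\frac12\sum_{i\ge0}2^{-i/2}<2 .$$

This completes (i). It also gives (ii), because empty bins have negative mass. In (iii), the function to minimize is $\varepsilon e^t\cosh d-Md+|d|$, and the formulas follow by differentiation. $\square$

**Proof of Theorem 1:**

*Step 1: isolating the observations.* We work on the event (9), with $n$ large. By (8) and (9), no interval of length $\ell_0$ is crowded.

Let $Q$ be a maximal crowded interval. Its parent has length at most $\ell_0$ and is not crowded, so $n_Q<\sqrt{2|Q|}/5$. Hence $Q$ contains an empty bin. Moreover $|Q|\le25n_Q^2$, and (8) gives $\varepsilon e^K|Q|\le n_Q$.

Let $\mathcal Q$ consist of the maximal crowded intervals and of the remaining occupied cells. Each of these cells contains exactly one observation. By Lemma 9, for any values $|t_Q|\le K$,

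$$0\le D_Q(t_Q)\le5n_Q\qquad(Q\in\mathcal Q). \tag{14}$$

For dyadic $I$ with $|I|\ge\ell_0$, we also obtain

$$\sum_{Q\in\mathcal Q,\ Q\subset I}|D_Q(t_Q)-n_Q|\le4Z_I+\varepsilon e^Kn_I\le5\kappa\varepsilon|I|. \tag{15}$$

*Step 2: construction of the estimator.* Let $u$ be constant on blocks, with $|u|\le K$. Write $u_Q$ for its value on $Q$, and $D(I)=\sum_{Q\in\mathcal Q,\,Q\subset I}D_Q(u_Q)$. On each block $B$, set

$$z(u)=\frac{D(B)}{\varepsilon\ell_1},\qquad z_0=\frac{n_B}{\varepsilon\ell_1}.$$

By (9) and (15), both functions take values in $[1/(2F),2F]$. By Lemma 7 and Brouwer's theorem, there is $u$ with $u=U(z(u))$. Define

$$W=\sum_{Q\in\mathcal Q}w_{Q,u_Q},\qquad v=\log\varepsilon+u+W .$$

We check (5). For each block, $\tau(B)=\varepsilon\ell_1(z(u)-e^u)$. So (13) gives $\tau(1)=0$, and also the conditions for intervals larger than blocks. For intervals contained in some $Q\in\mathcal Q$, the conditions are those of the local problem.

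For any other dyadic $I$ with $|I|\ge1$, the Haar coefficient of $v$ vanishes, and we must show that $|D(I^-)-D(I^+)|\le\sqrt{|I|}$. This is clear if $n_I=0$. There remain three cases.

- If $|I|\le\ell_0$ and $n_I=1$, then $|I|\ge2$. The difference is at most $1+\varepsilon e^K<\sqrt2$.
- If $|I|\le\ell_0$ and $n_I\ge2$, we use that $I$ is not crowded. By (14), the difference is at most $5n_I<\sqrt{|I|}$.
- If $\ell_0<|I|\le\ell_1$, then (9) and the choice of $l_0$ give $|n_{I^-}-n_{I^+}|\le2\kappa\varepsilon|I|$. By (15) and (8), the difference is at most $7\kappa\varepsilon|I|\le119F\kappa\sqrt{|I|}<\sqrt{|I|}$.

Hence $\hat f=\theta e^{u+W}$ and $\hat\gamma=u-\int_0^1u+W$.

*Step 3: identification of the background.* Since $\Lambda^2\ge C_0L/n$, Bernstein's inequality shows that for large $C_0$, with high probability,

$$|(P_n-\mathbf P)\psi_{jk}|\le\Lambda/2\qquad\text{for all }2^j\le n/L. \tag{16}$$

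For $j\ge l$, we have $|\mathbf P\psi_{jk}|\le\kappa2^{-l/2}\le\Lambda/2$. Together with (13), these bounds show that $U(z_0)$ satisfies the optimality conditions defining $\log\tilde f$. So $\log\tilde f=U(z_0)$.

By (15), $|z(u)-z_0|\le C\varepsilon+4Z_B/(\varepsilon\ell_1)$ on $B$. If $l=l_1$, then $\varepsilon^2\ell_1\ge1$, and Lemma 8 gives $\mathbf EZ_B^2\le C(\varepsilon^2\ell_1)^2$. If $l=l_0$, the number of blocks is bounded, and $\sum_BZ_B=O_{\mathbf P}(n\varepsilon)$. In both cases $\|z(u)-z_0\|=O_{\mathbf P}(\varepsilon)$. Lemma 7 then gives

$$\|u-\log\tilde f\|=O_{\mathbf P}(\varepsilon). \tag{17}$$

*Step 4: proof of (2).* Summing over bins,

$$\big\|\hat f-(1-\theta)f^{\rm hist}-\theta e^u\big\|_1=\frac\theta n\sum_A\big|n_A-\tau(A)-\varepsilon e^u/2\big| .$$

Bins outside the intervals of $\mathcal Q$ contribute zero. A cell of $\mathcal Q$ with one observation contributes $O(\varepsilon)$. For a crowded $Q\in\mathcal Q$, Lemma 9 gives $\sum_{A\subset Q}|\tau(A)|\le8n_Q-\tau(Q)\le9n_Q$, so $Q$ contributes $O(n_Q)$. By Lemma 8, the whole sum is $O_{\mathbf P}(n\varepsilon)$. With (17), this proves (2).

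*Step 5: proof of (3).* Let $H=\log(1/(\varepsilon\theta))$, which tends to infinity. The family $\mathcal Q$ has $n-O_{\mathbf P}(n\varepsilon)$ cells with one observation. On each of them, $|W|=H+O(1)$, by Lemma 9(iii) and the assumption $\limsup\theta<1$.

On a crowded $Q\in\mathcal Q$, Lemma 9(i) gives $\varepsilon e^{u+W}/2\le Mn_Q+3$, so $W\le CHn_Q$. Since $W$ has mean zero on $Q$ and is constant on bins,

$$\int_Q|W|\,dy\le CHn_Q^3,\qquad\int_QW^2dy\le2\Big(\int_Q|W|\,dy\Big)^2\le CH^2n_Q^6 .$$

By Lemma 8, it follows that $\|W\|^2=(1+o_{\mathbf P}(1))\varepsilon H^2$ and $\|W\|_1=O_{\mathbf P}(\varepsilon H)$. As $u$ and $\gamma_0$ are bounded, the cross term in $\|(u-\int u-\gamma_0)+W\|^2$ is $O_{\mathbf P}(\varepsilon H)$. With (17), this proves (3).

*Step 6: proof of (4).* For $m=(j,k)$, let $\tilde\beta_m$, $e_m$ and $e'_m$ be the coefficients of $\tilde\gamma$, $\tilde\gamma-\gamma_0$ and $\tilde f-f_0$. Since $\log\tilde f$ and $\log f_0$ are bounded,

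$$\sum_me_me'_m=\int(\tilde f-f_0)\log(\tilde f/f_0)\asymp\|e'\|^2\asymp\|\log(\tilde f/f_0)\|^2\ge\|e\|^2 .$$

The Cauchy–Schwarz inequality then gives $\|e\|\asymp\|e'\|$.

By Step 3, $|e'_m|\le3\Lambda/2$ for every $m$. If $\tilde\beta_m\ne0$, then (13) and (16) show that $e'_m$ and $\tilde\beta_m$ have opposite signs, and that $|e'_m|\ge\Lambda/2$. If $\tilde\beta_m=0$, then $e_m=-\beta^0_m$. In both cases,

$$e_m^2+e_m'^2\ge\tfrac14\min\big((\beta_m^0)^2,\Lambda^2\big),\qquad e_me'_m\le\min\big(|\beta^0_m||e'_m|,\tfrac32\Lambda|e_m|\big).$$

The first inequality gives the lower bound in (4). The second gives $\sum e_me'_m\le\mathcal R(\Lambda)^{1/2}(\|e'\|+\frac32\|e\|)$, and hence the upper bound. $\square$

**Proof of Corollary 2:**

In (i), $\theta=c_0\sqrt{\varepsilon L}$, so the last term of (3) tends to zero. For $\gamma_0\neq0$, we have $\mathcal R(\Lambda)\to0$ if and only if $\Lambda\to0$.

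In (ii), the ball is equicontinuous and $\log(1/(\varepsilon\theta))\asymp\log n$. With $p'=\min(p,2)$, the Haar coefficients satisfy $\sum_k|\beta^0_{jk}|^{p'}\le C2^{-j(p'(s+1/2)-1)}$. Therefore

$$\mathcal R(\Lambda)\le C\sum_j\min\big(2^j\Lambda^2,\ \Lambda^{2-p'}2^{-j(p'(s+1/2)-1)}\big)\le C\Lambda^{4s/(2s+1)}.$$

This order is attained by $\gamma_0=c\,2^{-js}\sin(2\pi2^jx)$, where $2^{-j(s+1/2)}\asymp\Lambda$. Finally, $\Lambda^2\asymp n^{a-2}$. $\square$

**Proof of Lemma 10:**

Let $\xi=|y-y_1|$ and $\chi_0=e^{-\xi/A_0}$. Let $\chi_2=\xi^2$ for $\xi\le A_0$, and $\chi_2=A_0^2e^{1-\xi/A_0}$ otherwise. For $A_0$ large enough,

$$\chi/2\le\Pi\chi\le2\chi\qquad\text{for }\chi\in\{\chi_0,\chi_2\}. \tag{18}$$

Indeed, $\Pi\chi_2=\chi_2$ where $\xi\le A_0-S_0$. In all other cases, $\log\chi$ is $(4/A_0)$-Lipschitz on the support of the kernel, so that $|\Pi\chi-\chi|\le C(e^{4S_0/A_0}-1)\chi$.

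We have $\chi_2(y_1)=0$ and $\chi_2\le eA_0^2\chi_0$. So (7), (10) and (18) give

$$\int\chi_2e^v\le C,\qquad\int\chi_0e^v\ge M/4-C .$$

Since $\chi_0\le\chi_2$ for $\xi\ge1$, we get $\int_{\xi\le1}e^v\ge M/5$ for large $M$.

Take $y_1$ as the origin. The probability density $g$ proportional to $e^v$ on $[-1,1]$ has second moment at most $h^2:=C/M$, and we may assume that $5h\le1$. By Chebyshev's inequality, $g\ge3/(16h)$ somewhere in $[-2h,2h]$. Likewise, $g\le1/(16h)$ somewhere in each of $[4h,5h]$ and $[-5h,-4h]$.

So $v'$ takes a value above $1/(7h)$ and a value below $-1/(7h)$ in $[-5h,5h]$. Hence $|v''|\ge1/(35h^2)$ at some point of this interval. $\square$

**Proof of Lemma 11:**

Write $v=t+w$, $\tau=\tau_{Q,t}$ and $D=\tau(1)$. Let $D_-=\max(-D,0)$ and $m=\int e^v=M\#Q-D$.

*Step 1: a lower bound on $D$.* The function $v$ is $CJ_*(w)$-Lipschitz. Therefore

$$\max v\le1+\log m+\log(1+CJ_*(w)).$$

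It follows that (11) is coercive, locally uniformly in $(Q,t)$. Its minimizer is unique and depends continuously on $(Q,t)$. Comparison with $w=0$ gives $m+J_*(w)\le n^C$, and thus $\max v\le CL$.

Optimality means that $\tau(\psi)\in\operatorname{Sgn}\langle w,\psi\rangle$ for all $\psi$. Hence $J_*(w)=\tau(w)=\tau(v)+|t|D$. Splitting the integral at the level $v=-2\log N$ gives $-\int ve^v\le2m\log N+1$. So $\tau(v)\le CL(M+D_-)$. Since $|t|\ge M/L^3$, which is much larger than $L$, we obtain

$$D_-\le CL^4,\qquad|t|D\ge J_*(w)-CLM. \tag{19}$$

Also $D\le3M\le N$, so (7) applies.

*Step 2: the mass away from $Q$.* Let $r_0=A_0\log M$, and let $\mathcal N=\{y:\operatorname{dist}(y,Q)\le r_0\}$. Apply (7) and (18) to the function $\chi_0$ centred at a point outside $\mathcal N$. This shows that $e^vdy$ gives mass at most $C$ to the unit interval around that point.

For $\varphi\in V$, let $\chi$ be the restriction of $\varphi$ to $\{\operatorname{dist}(\cdot,Q)\le r_0+S_0\}$. Then $\Pi\chi=\varphi$ on $\mathcal N$, and $\Pi\chi$ vanishes beyond distance $r_0+2S_0$ from $Q$. By (7) and the preceding bound,

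$$\Big|\int_{\mathcal N}\varphi\,d\tau\Big|\le CL\sup|\chi|. \tag{20}$$

Set $\Delta=L+D_-\le CL^4$. Taking $\varphi=1$ in (20) gives

$$0\le\int_{\mathcal N^c}e^v=\tau(\mathcal N)-D\le C\Delta,\qquad D\le CL. \tag{21}$$

*Step 3: localization.* By (20) and (21), $|\tau(\psi)|\le C\Delta S^{-1/2}$ for a wavelet of size $S$. Call $\psi$ *active* if $\langle w,\psi\rangle\neq0$. An active wavelet has $|\tau(\psi)|=1$, so its size is at most $C\Delta^2$.

The arcs of size $S$ that meet $\mathcal N$ have total length at most $C(L+S)$. An active arc of size $S$ that avoids $\mathcal N$ has mass at least $c\sqrt S$ under $e^vdy$. By (21), the arcs of this second kind have total length at most $C\Delta\sqrt S$. Summing over sizes, all active arcs together have length at most $C\Delta^2$.

Every connected component of their union meets $Q$. Otherwise, delete from $w$ the wavelets of that component. This decreases $J_*(w)$ and does not change $w$ on $Q$. By Jensen's inequality it does not increase $\int e^{t+w}$, which contradicts optimality.

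So $w$ is supported within distance $C\Delta^2$ of $Q$. Together with (20) and (21), this proves (i).

*Step 4: proof of (ii).* For two values $t,t'$, and with the obvious notation,

$$(D-D')(t-t')+(\tau-\tau')(w-w')=-\int(e^v-e^{v'})(v-v')\le0 .$$

The second term on the left is nonnegative by the optimality conditions. Hence $D$ is nonincreasing.

Translation by $q$ preserves $V$. It permutes the wavelets of size at most $q$, and these include all the active ones. For a wavelet of larger size, (12) gives $|\tau(\psi(\cdot+q))|\le CL^4q^{-1/2}<1$. So the translate of $w$ is optimal for the translate of $Q$, which gives the periodicity.

*Step 5: proof of (iii).* By (21), $m\ge1$, so $\max v\ge-\log N$. Hence $J_*(w)\ge c\max w\ge c|t|$. For $t=-ML^2$, inequality (19) gives $D\ge c-C/L$, which is the first claim.

Now let $t=-M/L^3$ and $Q=\{y\}$, and suppose that $D>-1$. Then $\Delta\le L+1$, so $w$ is supported in an arc of length $CL^2$. It has mean zero, and $w\le|t|+CL\le2|t|$. Therefore

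$$\int|w|\,dy\le CL^2|t|=CM/L.$$

On the other hand, Lemma 10 and (6) give $\int|w|\,dy\ge cM$. This is a contradiction for large $n$. $\square$

**Proof of Theorem 3:**

*Step 1: clusters.* Let $\rho=L^{20}$. Join two observations when $|Y_i-Y_{i'}|\le\rho$, and call the connected components *clusters*. The probability that some cluster has four or more points is at most $Cn(\varepsilon\rho)^3$. This tends to zero because $a>4/3$. The number of observations in clusters of two or three points is $O_{\mathbf P}(n\varepsilon\rho)$.

For $\psi$ of size $S\ge c\rho$, let $n_\psi$ be the number of observations within distance $3\rho$ of its arc. Let $n'_\psi$ count those among them that are not alone in their cluster. An arc of length $CS$ contains $k$ observations with probability at most $(C\varepsilon S)^k/k!$. It contains $k$ disjoint joined pairs with probability at most $(C\varepsilon^2\rho S)^k/k!$. So, with high probability, for all these wavelets,

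$$n_\psi\le C(\varepsilon S+L),\qquad n'_\psi\le C(\varepsilon^2\rho S+L). \tag{22}$$

We shall use that $\varepsilon$, $\varepsilon^2\sqrt N$ and $\varepsilon N^{1/4}$ all tend to zero polynomially in $n$.

*Step 2: the level of the background.* Let $\bar D(t)$ be the average of $D(y,t)$ over $y$. Since $\Lambda\to0$, Lemma 11 provides deterministic levels $t_1<t_2$ with

$$\bar D(t_1)=\Lambda/L,\qquad\bar D(t_2)=-\Lambda/L.$$

We have $|D|\le CL^4$, and $f_0(\cdot/N)$ oscillates by at most $C(q/N)^{1/4}$ on each period of $D$. So for $t\in\{t_1,t_2\}$,

$$\sum_{Q}\sigma_{Q,t}(1)-Ne^t=n\bar D(t)+L^4\,O_{\mathbf P}\big(\sqrt n+n(q/N)^{1/4}+n\varepsilon\rho\big),$$

where the sum runs over the clusters. The main term is $\pm\sqrt N/L$, and it dominates the remainder. By continuity, with high probability the left side vanishes at some $t_*\in[t_1,t_2]$.

*Step 3: optimality.* Set $v=t_*+\sum_Qw_{Q,t_*}$. The terms of the sum have disjoint supports. Hence

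$$\tau=\sum_Q\sigma_{Q,t_*}-e^{t_*}dy,\qquad\tau(1)=0.$$

If the arc of $\psi$ meets the $r_1$-neighbourhood of at most one cluster, condition (5) for $\psi$ follows from the local problem. Otherwise $S\ge c\rho$, so $\langle v,\psi\rangle=0$, and we must show that $|\tau(\psi)|\le1$.

Apply (12) to $\psi-\psi(Y_i)$ for clusters of one point, and to $\psi$ for the other clusters. This gives

$$\Big|\tau(\psi)-\sum_iD(Y_i,t_*)\psi(Y_i)\Big|\le CL^{12}S^{-3/2}n_\psi+CL^4S^{-1/2}n'_\psi .$$

By (22), the right side tends to zero, uniformly over $c\rho\le S\le N$. By the monotonicity of $D$,

$$\Big|\sum_iD(Y_i,t_*)\psi(Y_i)\Big|\le\Big|\sum_iD(Y_i,t_1)\psi(Y_i)\Big|+\sum_i\big(D(Y_i,t_1)-D(Y_i,t_2)\big)|\psi(Y_i)| .$$

It remains to bound the sums $\sum_iD(Y_i,t)\varphi(Y_i)$ for $t\in\{t_1,t_2\}$ and $\varphi\in\{\psi,|\psi|\}$. Their terms are independent. Cutting the integral into periods, their expectations satisfy

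$$\varepsilon\Big|\int D(y,t)\varphi(y)f_0(y/N)\,dy\Big|\le C\varepsilon\sqrt S\Big(\frac\Lambda L+L^4\Big(\frac qN\Big)^{1/4}+\frac{L^4q}{S}\Big).$$

This tends to zero uniformly in $S$, since $\varepsilon\sqrt N\Lambda=1$.

Each sum has variance at most $C\varepsilon L^8$, and its terms are bounded by $CL^4S^{-1/2}\le CL^{-6}$. Apply Bernstein's inequality and a union bound over the fewer than $2N$ wavelets. With high probability, all the deviations from the expectations are at most $C(\sqrt{\varepsilon L^9}+L^{-5})$.

So (5) holds, and $\hat\gamma=\sum_Qw_{Q,t_*}$. This function vanishes beyond distance $r_1$ from the $Y_i$. There, $\hat f=(\theta/\varepsilon)e^{t_*}$, with $t_*\le-M/L^3$. $\square$

**Proof of Theorem 4:**

Let $g=\hat\gamma-\Pi\gamma_0\in V$, so that $\|\hat\gamma-\gamma_0\|\ge\|g\|$. The function $\Pi\gamma_0$ is bounded by a constant. In the smooth case, so is its second derivative in the variable $y$.

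*(i)* We may assume that $\eta<1/2$. Fix a small $\zeta>0$, and choose $j$ with $\zeta L/n\le2^{-j}<2\zeta L/n$. Then $2^j\le N$ for large $n$.

In the variable $x$, the arc $I_k$ of $\psi_{jk}$ contains an interval $I'_k$ of length $c2^{-j}$ on which $\psi_{jk}\ge c2^{j/2}$. Let $\nu=\lceil C_1\sqrt\zeta L\rceil$. Call $k$ *marked* if $I_k$ contains exactly $\nu$ observations, all of them in $I'_k$. For $C_1$ large, independently of $\zeta$, a marked index satisfies $P_n\psi_{jk}\ge2\lambda_n$.

If $\zeta$ is small enough, then

$$\mathbf P(k\text{ is marked})\ge\Big(\frac{n\mathbf P(I'_k)}\nu\Big)^\nu(1-\mathbf P(I_k))^n\ge(c\sqrt\zeta)^\nu e^{-C\zeta L}\ge n^{-\eta/2}.$$

Moving one observation changes the number of marked indices by at most a constant. By the Efron–Stein inequality, this number has variance at most $Cn$. So it is at least $cn^{1-\eta/2}/L$ with high probability.

For a marked $k$, optimality gives $\int\hat f\psi_{jk}\ge\lambda_n$. Hence $\sup_{I_k}\hat f\ge c/\sqrt\zeta$. By Jensen's inequality, $b(\hat\gamma)\ge0$, so $\hat\gamma\ge\log\hat f$. For small $\zeta$, it follows that $g\ge1$ at some point of $I_k$.

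By (6), the $(S_0/N)$-neighbourhood of $I_k$ then contributes at least $c/N$ to $\|g\|^2$. These neighbourhoods have bounded overlap, which proves (i).

*(ii)* The probability that a given observation violates (10) is at most

$$n\,\mathbf E\min\big(1,Me^{-|Y_1-Y_2|/A_0}\big)\le C\varepsilon(1+\log M)\to0 .$$

So, with high probability, at least $n/2$ observations satisfy (10). They are at mutual distance at least $A_0\log M$, which exceeds $2(S_0+1)$ if $\theta_1$ is small.

By Lemma 10, and again for small $\theta_1$, we have $|g''|\ge cM$ at some point within distance $1$ of each of them. By (6), there are therefore at least $n/2$ disjoint arcs on each of which $\int g^2dy\ge cM^2$. We conclude that

$$\|g\|^2\ge\frac{cnM^2}{N}=\frac c{n\lambda^2}.\qquad\square$$
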